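\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\sat}{\mathrm{sat}}

\title{Online Temporal Voting: A Short Proof that\\ Online Independence Implies Online Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\begin{abstract}
We consider deterministic online voting rules that choose one of finitely many alternatives in each round from approval ballots. Borodin and Lueger proved that such a rule is online strategyproof (OSP) whenever it satisfies online independence of irrelevant alternatives (OIIA). Their proof uses a lemma on added approvals and tracks a changing winner through a sequence of additions and removals. We give a simpler proof of the same theorem. It looks at the winner when the voter submits the union of the true and the false ballot. If the voter truly approves this winner, the true ballot elects it too. If not, the false ballot elects it too. Either way, lying gains nothing. The proof needs no lemma and is valid whether or not empty ballots are allowed.
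\end{abstract}

\section{Introduction}

Suppose a reading group chooses a book every month by an approval vote. To be fair over time, it may give more weight to members who have lost recent votes. A member can then profit by hiding their support for this month's sure winner and spending the extra weight later. A more modest goal than excluding all such schemes is to ensure that a lie never pays in the month in which it is told. This property is online strategyproofness (OSP).

The main theorem of Borodin and Lueger \cite[Theorem 1]{bl} gives a local test for it. A rule is OSP provided that withdrawing one approval from a losing alternative never changes the current winner, a condition they call online independence of irrelevant alternatives (OIIA). They use this test to establish OSP for weighted approval methods, the Method of Equal Shares and Perpetual Phragm\'en.

The obstacle in proving the theorem is that OIIA speaks only of removing approvals, whereas a lie may also add them. The obstacle disappears if one starts from the union of the true and the false ballot, since both are reached from there by removals alone.

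\subsection{Our contributions}

In section \ref{sec:main} we prove the theorem in this way, directly from the definitions and in the model of \cite{bl}. Section \ref{sec:compare} compares the argument with the original, which is the only earlier proof we know. The theorem belongs to Borodin and Lueger; our contribution is the simpler proof.

Two short supplements follow, and the proof depends on neither. Section \ref{sec:mono} shows that OIIA cannot be replaced by monotonicity, which answers a question in \cite{bl}. Section \ref{sec:rules} recovers the three applications above by one argument. As in \cite{bl}, it assumes lexicographic tie-breaking, and no completion procedure for the Method of Equal Shares.

\section{Preliminaries}

\subsection{The model}

There are voters $N=\{v_1,\dots,v_n\}$ and rounds $1,\dots,T$. Round $t$ has a finite set of alternatives $C_t$, and each voter $v_i$ submits a non-empty ballot $A_t(v_i)\subseteq C_t$. An online voting rule $\vr$ deterministically selects a winner in $C_t$ from the alternatives and ballots of rounds $1,\dots,t$.

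The properties we study all vary one ballot in one round. We therefore fix a round $t$, a voter $v_i$, the sets $C_1,\dots,C_t$, all ballots of earlier rounds, and the other voters' ballots in round $t$. For a ballot $X$, write
\[
f(X)=\text{the winner under $\vr$ in round $t$ when $v_i$ submits $X$ in that round.}
\]
We call any function obtained in this way an \emph{outcome function} of $\vr$. The winner $f(X)$ need not belong to $X$.

\subsection{Definitions}

The following definitions are those of \cite{bl}, written in terms of outcome functions.

\begin{definition}[Satisfaction]
A voter whose true ballot in a round is $A$ receives satisfaction $\sat_A(c)=1$ from the winner $c$ if $c\in A$, and $\sat_A(c)=0$ otherwise.
\end{definition}

\begin{definition}[Online strategyproofness (OSP)]
A rule is OSP if each of its outcome functions $f$ satisfies
\[
\sat_A(f(B))\leq \sat_A(f(A))\qquad\text{for all ballots $A$ and $B$.}
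\]
\end{definition}

\begin{definition}[Online independence of irrelevant alternatives (OIIA)]
A rule satisfies OIIA if each of its outcome functions $f$ satisfies
\[
f(X\setminus\{d\})=f(X)\qquad\text{whenever $X$ and $X\setminus\{d\}$ are ballots and $d\neq f(X)$.}
\]
\end{definition}

\section{Related work}

Lackner \cite{lackner} introduces perpetual voting and the class of weighted approval methods. Lackner and Maly \cite{lm} study Perpetual Phragm\'en. Chandak et al.\ \cite{chandak} prove proportionality guarantees for that rule and for a temporal version of the Method of Equal Shares of Peters and Skowron \cite{mes}. Online strategyproofness comes from the work of Aleksandrov and Walsh \cite{aw} on fair division. Borodin and Lueger \cite{bl} bring it to temporal voting, define OIIA, and show that OIIA is sufficient but not necessary for OSP.

Conditions saying that unchosen alternatives do not matter are much older. One example is irrelevance of rejected contracts in matching, for which see Ayg\"un and S\"onmez \cite{as}. In set-valued voting with rankings, Brandt \cite{brandt} derives a form of strategyproofness from invariance under the weakening of unchosen alternatives.

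The idea of comparing a true and a false report through a third report built from both is also classical. It is the usual route from Maskin monotonicity to strategyproofness; for results of this kind see Muller and Satterthwaite \cite{ms}, Dasgupta et al.\ \cite{dhm}, and Klaus and Bochet \cite{kb}. Our proof applies that idea to approval ballots, with the union as the third report. It uses no result from any of these papers.

\section{The truthfulness of online rules that satisfy OIIA}\label{sec:main}

\begin{theorem}[Borodin and Lueger \cite{bl}]\label{thm:main}
For deterministic online rules with finitely many alternatives in each round, OIIA implies OSP.
\end{theorem}

\begin{proof}
Fix an outcome function $f$, a true ballot $A$ and any ballot $B$, and let $w=f(A\cup B)$. By OIIA, the winner remains $w$ as we delete alternatives other than $w$ from $A\cup B$, one at a time.
\begin{itemize}
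\item If $w\in A$, delete $B\setminus A$. This leaves $A$, so $f(A)=w$ and $\sat_A(f(A))=1$.
\item If $w\notin A$, delete $A\setminus B$. This leaves $B$, so $f(B)=w$ and $\sat_A(f(B))=0$.
\end{itemize}
Every set visited contains $A$ or $B$, and so is a ballot. In both cases $\sat_A(f(B))\leq\sat_A(f(A))$.
\end{proof}

The proof applies word for word if empty ballots are allowed, if the rule knows $T$ in advance, or if it may return an outcome $\bot\notin C_t$ meaning that nothing is selected. The last two variations are needed for the Method of Equal Shares.

\subsection{Comparison with the original proof}\label{sec:compare}

The proof in \cite{bl} is already elementary. It first establishes a lemma stating that adding an approval for $d$ either preserves the winner or makes $d$ win. It then sets aside the case $f(A)\in A$ and transforms $A$ into $B$ by single edits, arguing that no alternative need be edited twice. Finally, it maintains the invariant that the current winner lies outside $A$, with one argument for additions and another for removals. The winner may change many times along the way.

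The ballot $A\cup B$ lies on one such sequence of edits, namely one that makes all additions first. The saving comes from starting at that ballot and splitting into cases on its winner instead of on $f(A)$. No approval is ever added, so the lemma is not needed in any form. There is no sequence of edits to normalize, and the winner never changes. In each case we determine just one of $f(A)$ and $f(B)$, and need to know nothing about the other.

What remains is the finite repetition of the axiom. Finiteness is implicit in the sequence of edits in \cite{bl}, and every proof must use it. Indeed, let $C_t=\mathbb{N}$, and select $1$ if $v_1$'s ballot is finite and $2$ otherwise. No single deletion changes the winner, so OIIA holds. Yet if $v_1$'s true ballot is $\{2\}$, reporting $\mathbb{N}$ is profitable.

One might try the intersection in place of the union: if $f(A)\notin A$ and $f(B)\in A$, deletions would give the contradiction $f(A)=f(A\cap B)=f(B)$. This works when empty ballots are allowed. In the model of \cite{bl}, however, it misses every lie that is disjoint from the truth, because $f(\emptyset)$ is undefined. The union covers all lies in both models.

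\subsection{Monotonicity}\label{sec:mono}

A rule is \emph{monotone} if $f(X\cup\{f(X)\})=f(X)$ for all outcome functions $f$ and ballots $X$. Borodin and Lueger show that every OSP rule is monotone and ask whether the converse holds. For general rules it does not.

\begin{proposition}
There is a monotone online rule that is not OSP.
\end{proposition}

\begin{proof}
When $C_t=\{a,b,c\}$, select $a$ if $v_1$ approves $c$, and select $b$ otherwise. In all other rounds, select the lexicographically first alternative of $C_t$. In rounds of the first kind $c$ never wins, so adding the winner to a ballot does not affect whether $v_1$ approves $c$. In the other rounds ballots are ignored. Hence the rule is monotone. But in a round of the first kind, voter $v_1$ with true ballot $\{a\}$ obtains $b$ by telling the truth and $a$ by reporting $\{a,c\}$.
\end{proof}

\subsection{Weighted approval methods, Equal Shares and Perpetual Phragm\'en}\label{sec:rules}

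Each of these rules enters a round with one number per voter, determined by the earlier rounds. How the numbers are updated plays no role in OSP, so we recall only how the winner is selected.
\begin{itemize}
\item A \emph{weighted approval method} (WAM) has weights $\alpha_j$. It selects an alternative whose set of approvers $S$ maximizes $\alpha(S)=\sum_{v_j\in S}\max(0,\alpha_j)$.
\item The \emph{Method of Equal Shares} (MES) has budgets $b_j\geq 0$. Let $\rho(S)$ be the least $\rho\geq0$ with $\sum_{v_j\in S}\min(b_j,\rho)\geq n/T$, or $\infty$ if there is none. MES selects an alternative whose set of approvers $S$ minimizes $\rho(S)$, provided the minimum is finite. Otherwise, in the absence of a completion procedure, it returns $\bot$ in this and all later rounds.
\item \emph{Perpetual Phragm\'en} has loads $\lambda_j$. Among the non-empty groups $S$ with a commonly approved alternative, it finds one minimizing $\phi(S)=(1+\sum_{v_j\in S}\lambda_j)/|S|$. It then selects an alternative that all of $S$ approve.
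\end{itemize}

These rules are treated separately in \cite{bl}. We observe that the argument given there for Perpetual Phragm\'en extends to all three.

\begin{proposition}[Borodin and Lueger \cite{bl}]
With lexicographic tie-breaking, all WAMs, MES with no completion procedure, and Perpetual Phragm\'en satisfy OIIA and OSP.
\end{proposition}

\begin{proof}
Call a pair $(S,c)$ with $S\subseteq N$ and $c\in C_t$ \emph{supported} if every voter in $S$ approves $c$. Suppose a rule fixes a list of pairs independently of the current ballots, and returns the alternative of the first supported pair, or $\bot$ if there is none. Withdrawing an approval from a loser creates no supported pair. It also leaves the first supported pair, if there is one, supported. Such a rule therefore satisfies OIIA, and is OSP by Theorem \ref{thm:main}.

For a WAM, list all pairs by decreasing $\alpha(S)$. For MES, list the pairs with $\rho(S)<\infty$ by increasing $\rho(S)$, using the empty list once the rule has terminated. In both cases break ties by $c$ and then by $S$. Enlarging $S$ never decreases $\alpha(S)$ or increases $\rho(S)$, so the best value of a supported pair for $c$ is attained by the set of all its approvers. These lists thus give the right winners. For Perpetual Phragm\'en, list the pairs with $S\neq\emptyset$ by increasing $\phi(S)$, breaking ties by $S$ and then by $c$.
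\end{proof}

\section{Conclusion and open problems}

Under OIIA, the winner at the union of two ballots shows either that the truth succeeds or that the lie fails, and this is the whole proof of OSP. The argument concerns a single round. It does not extend to strategyproofness across rounds, because a deletion that preserves the current winner may still change later ones; indeed, \cite{bl} gives rules that satisfy OIIA and can be manipulated across rounds. We leave untouched the question, raised there, of whether strategyproofness across rounds is compatible with exact proportional representation.

\end{document}
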